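# A Short Proof of the Convergence Rate for Group-structured Individualized Treatment Rules with Many Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

When treatments are numerous, an Individualized Treatment Rule (ITR) can be learned more stably by pooling treatments that act alike. GRoup Outcome Weighted Learning (GROWL), due to Ma, Zeng and Liu (2023), selects the groups and the rule together. Their main theorem bounds the probability of selecting a non-optimal partition and the regret of the fitted rule, while the numbers of treatments and groups diverge. In this article, we give a short, self-contained proof. Under the constraint assumed in that theorem, GROWL maximizes the penalized empirical value of a randomized rule, and this value is affine in the decision function. Completing a square and applying McDiarmid's inequality once controls the estimation error, and both conclusions follow from the same bound. No covering numbers, Rademacher averages or Fisher consistency results are needed. The argument also gives an exponentially small selection error and removes the number of partitions from the regret rate. We make explicit four conventions used in the original proof, and show by examples that none can be dropped.

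**Keywords:** Angle-based classification, Convergence rate, Group structure, Individualized treatment rules, Randomized rules.

## 1. Introduction

An individualized treatment rule chooses a treatment from the characteristics of a patient, and its quality is measured by the mean outcome it produces. One family of methods estimates the conditional mean outcomes and then maximizes them (Qian and Murphy, 2011). A second family maximizes an inverse probability weighted estimate of the value by weighted classification. It includes outcome weighted learning (Zhao et al., 2012) and residual weighted learning (Zhou et al., 2017). Both families become unstable when there are many treatments with few observations each. Ma et al. (2023) address this with GROWL, which minimizes a reinforced angle-based hinge loss (Zhang and Liu, 2014; Zhang et al., 2016) jointly over a partition of the treatments and a rule for choosing a group.

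The main guarantee for GROWL is Theorem 6 of Ma et al. (2023), and its proof has several layers. The population minimizer of the loss is taken from Zhang et al. (2016) and used to compare excess risks. A regret bound for a fixed optimal partition is then derived from two substantial results of Steinwart and Scovel (2007): a covering number estimate for Gaussian kernels and an oracle inequality based on local Rademacher averages. A separate argument, using symmetrization and two concentration inequalities, compares the partitions. Finally, the two analyses are combined.

We know of no other proof of this theorem. The closest simplification is that of Wang (2026, Theorem 3.2), who adapts a strong convexity argument of Bach (2024) to obtain an expected estimation error of order $1/(n\lambda)$ in outcome weighted learning, where $\lambda$ is the penalty parameter. That analysis has two treatments and no partition, and it quotes the Gaussian approximation bound from earlier work. Zhu et al. (2025) study the recovery of treatment groups by a different estimator, based on a fusion penalty.

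In this article, we analyze the randomized rule defined by the fitted decision function. Its regret controls both the loss from choosing the partition and the regret of the final deterministic rule, so a single bound suffices. The estimation part of the bound is a second moment calculation followed by McDiarmid's inequality. The approximation part is one Gaussian convolution, which we treat in full. No result of Ma et al. (2023) is used.

The ingredients have precedents. Bounded constraints that make multicategory hinge losses linear appear in Liu (2007), and Ma et al. (2023) use this linearity at the population level to prove their Lemma 8. Kitagawa et al. (2021) exploit the binary version in policy learning. The analysis of a linear loss through a kernel mean, McDiarmid's inequality and a union bound appears in van Rooyen et al. (2015). Keeping a negative quadratic term inside a supremum is the idea behind the offset complexities of Liang et al. (2015). Smoothing an extended Bayes rule with a Gaussian is due to Steinwart and Scovel (2007); see also Steinwart and Christmann (2008, Chapter 8). Our contribution is to apply these devices to the joint empirical problem, where they replace the layers described above.

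Section 2 describes the estimator and rewrites its objective. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendix.

## 2. Methodology

We first fix notation, mostly following Ma et al. (2023), and then express GROWL in terms of randomized rules.

### 2.1 Framework of Group-structured ITRs

We observe $n$ independent copies of $(X,A,R)$, with covariate $X\in\mathcal X\subseteq\mathbb R^d$, treatment $A\in[M_n]=\{1,\dots,M_n\}$ and bounded outcome $|R|\le B$. The propensities $p(a|x)=\Pr(A=a\mid X=x)$ are known and positive. The empirical mean is denoted by $\mathbb E_n$. Since $M_n$ may grow, the distribution may depend on $n$, while $d$ and $B$ do not. We often omit the subscript $n$.

A partition is a map $\delta$ from $[M_n]$ onto $[K_n]$, where $2\le K_n\le M_n$. The number $\Gamma_n$ of partitions satisfies $K\le\Gamma\le K^M$. Let $p(\delta(a)|x)$ be the total propensity of the group containing $a$, and put

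$$S^\delta=\frac{R}{p(\delta(A)|X)},\qquad Q_k^\delta(x)=\mathbb E[R\mid \delta(A)=k,\ X=x].$$

For bounded measurable $g_1,\dots,g_K$, conditioning on $X$ and $\delta(A)$ gives

$$\mathbb E\big[S^\delta g_{\delta(A)}(X)\big]=\mathbb E\sum_{k=1}^K Q_k^\delta(X)g_k(X),\qquad \mathbb E|S^\delta|\le KB. \tag{1}$$

The value of a rule $D:\mathcal X\to[K]$ under $\delta$, the best value under $\delta$, and the best value overall are

$$\mathcal V_1(\delta,D)=\mathbb E\,Q^\delta_{D(X)}(X),\qquad \mathcal V_1^*(\delta)=\mathbb E\max_k Q_k^\delta(X),\qquad \mathcal V^*=\max_\delta\mathcal V_1^*(\delta).$$

Let $\Delta^*$ be the set of partitions attaining $\mathcal V^*$. The gap between these and the other partitions is measured by

$$\Psi_n=\tfrac12\inf_{\delta\notin\Delta^*}\{\mathcal V^*-\mathcal V_1^*(\delta)\}.$$

Throughout, an infimum over the empty set is $+\infty$.

### 2.2 GRoup Outcome Weighted Learning (GROWL)

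The groups are coded by the vertices $\mathbf W_1,\dots,\mathbf W_K\in\mathbb R^{K-1}$ of a regular simplex. These are unit vectors with sum zero and $\langle\mathbf W_j,\mathbf W_k\rangle=-1/(K-1)$ for $j\ne k$. A function $f:\mathcal X\to\mathbb R^{K-1}$ defines the rule $D_f(x)=\arg\max_k\langle\mathbf W_k,f(x)\rangle$, with ties broken in any measurable way. For $\gamma\in[0,1]$, its loss is

$$L_\phi(k,f(x))=(1-\gamma)\sum_{j\ne k}\big(1+\langle\mathbf W_j,f(x)\rangle\big)^++\gamma\big(K-1-\langle\mathbf W_k,f(x)\rangle\big)^+.$$

Let $\mathcal F$ be the product of $K-1$ copies of the Reproducing Kernel Hilbert Space (RKHS) of $\kappa(x,y)=\exp(-\sigma_n^2\|x-y\|^2)$ on $\mathcal X$. For $w\in\mathbb R^{K-1}$ and $f\in\mathcal F$, the reproducing property reads

$$\langle w,f(x)\rangle=\langle w\kappa(x,\cdot),f\rangle_{\mathcal F},\qquad \|w\kappa(x,\cdot)\|_{\mathcal F}=\|w\|. \tag{2}$$

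The theory of Ma et al. (2023, Section 3.3) assumes that the fitted function lies in

$$\mathcal C=\{f\in\mathcal F:\ -1\le\langle\mathbf W_k,f(x)\rangle\le K-1\ \text{ for all }x\in\mathcal X,\ k\in[K]\}.$$

Accordingly, for $\lambda_n>0$ the estimator is

$$(\widehat\delta_n,\widehat f_n)\in\underset{\delta,\ f\in\mathcal C}{\arg\min}\ \Big\{\mathbb E_n\big[S^\delta L_\phi(\delta(A),f(X))-KS^\delta\big]+\lambda_n\|f\|_{\mathcal F}^2\Big\}. \tag{3}$$

It does not matter whether the constraint is imposed or assumed, because an unconstrained minimizer that lies in $\mathcal C$ also solves (3).

### 2.3 GROWL as Value Maximization over Randomized Rules

Define

$$\pi_k^f(x)=\frac{1+\langle\mathbf W_k,f(x)\rangle}{K},\qquad h_{\delta,f}=S^\delta\,\pi^f_{\delta(A)}(X).$$

**Lemma 1.** *A function $f\in\mathcal F$ belongs to $\mathcal C$ if and only if $\pi^f(x)$ is a probability vector for every $x\in\mathcal X$. Moreover, problem (3) is equivalent to*

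$$\max_{\delta,\ f\in\mathcal C}\ \Big\{\mathbb E_nh_{\delta,f}-\frac{\lambda}{K}\|f\|_{\mathcal F}^2\Big\}. \tag{4}$$

By (1), $\mathbb Eh_{\delta,f}$ is the value of the rule that selects group $k$ with probability $\pi_k^f(X)$. Its regret is

$$\rho(\delta,f)=\mathcal V^*-\mathbb Eh_{\delta,f}.$$

## 3. Theoretical Properties

We first show that $\rho$ controls both errors of GROWL. We then bound $\rho$ at the estimator.

### 3.1 Excess Risk

The generalized excess risk of Ma et al. (2023) is the regret of the deterministic rule:

$$\widetilde{\mathcal R}(\delta,f)-\widetilde{\mathcal R}^*=\mathcal V^*-\mathcal V_1(\delta,D_f).$$

**Theorem 2 (Comparison of regrets).** *For every partition $\delta$ and every $f\in\mathcal C$,*

$$\mathcal V^*-\mathcal V_1^*(\delta)\le\rho(\delta,f),\qquad \widetilde{\mathcal R}(\delta,f)-\widetilde{\mathcal R}^*\le K\rho(\delta,f).$$

In particular, $\rho(\delta,f)<2\Psi_n$ forces $\delta\in\Delta^*$.

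### 3.2 Convergence Rate

Fix one optimal partition $\delta^*\in\Delta^*$ and write $Q_k=Q_k^{\delta^*}$. Let

$$\mathcal X_k=\{x\in\mathcal X:\ Q_k(x)>Q_j(x)\text{ for all }j\ne k\}.$$

For $x\in\mathcal X_k$, put

$$\eta(x)=\max_j\{Q_k(x)-Q_j(x)\},\qquad \tau(x)=\min_{j\ne k}\operatorname{dist}(x,\mathcal X_j).$$

Both functions are zero outside $\bigcup_k\mathcal X_k$. The first assumption is that of Ma et al. (2023), and it is required only for $\delta^*$.

**Assumption 1 (Generalized geometric noise).** *There are constants $0<q<\infty$ and $U>0$ such that*

$$\mathbb E\big[\eta(X)\exp(-\tau(X)^2/t)\big]\le Ut^{qd/2}\quad\text{for all }t>0.$$

The second assumption gives their boundedness conditions in the form used by their proof; see Remark 4.

**Assumption 2 (Weights, domain and ties).**

- *(a) $|S^\delta|\le Z_n$ for every partition $\delta$.*
- *(b) $\inf_nZ_n>0$.*
- *(c) $\mathcal X$ is bounded, and the constant $M_1$ bounds the volume of $\{y\in\mathbb R^d:\operatorname{dist}(y,\mathcal X)<1\}$.*
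- *(d) Almost surely, either $X\in\bigcup_k\mathcal X_k$ or $Q_1(X)=\dots=Q_K(X)$.*

Set $b_n=\lambda_n^{q/(q+1)}+(n\lambda_n)^{-1}$. For $\theta>0$ and $0<v<2$, the rate in Theorem 6 of Ma et al. (2023) is

$$\epsilon_n=\Big(\frac{K_nZ_n\lambda_n}{n}\Big)^{1/2}+\frac{K_nZ_n}{\sqrt n}+K_nZ_n\Big(\lambda_n^{-\frac2{2+v}+\frac{(2-v)(1+\theta)}{(2+v)(1+q)}}\,n^{-\frac2{2+v}}+b_n\Big). \tag{5}$$

Parts (I) and (II) below are the conclusions of that theorem.

**Theorem 3 (Convergence rate for diverging $M_n$ and $K_n$).** *Let Assumptions 1 and 2 hold, and take $\sigma_n=\lambda_n^{-1/((q+1)d)}$. There is a constant $C$, depending only on $d,q,U,B,M_1$, such that for every $n$,*

$$\Pr\Big(\rho(\widehat\delta_n,\widehat f_n)\le C(K_n+Z_n)b_n\Big)\ge1-\Gamma_n\exp\big(-n^{1/(2q+1)}\big). \tag{6}$$

*Consequently, for any $\theta>0$ and $0<v<2$, if $M_nK_n^2/\log n\to0$, $n\lambda_n\to\infty$ and $\Psi_n/\epsilon_n\to\infty$, then*

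*(I)* $\ \Pr(\widehat\delta_n\in\Delta^*)=1-\mathcal O(\Gamma_n\epsilon_n)$;

*(II)* $\ \widetilde{\mathcal R}(\widehat\delta_n,\widehat f_n)-\widetilde{\mathcal R}^*=\mathcal O_p(\Gamma_n\epsilon_n)$.

The first term of (5) is reproduced as printed, although the original proof produces it with $\lambda_n^{-1}$ in place of $\lambda_n$. We use only the inequality $\epsilon_n\ge K_nZ_nb_n$, so Theorem 3 covers both versions.

**Remark 4.** The printed statement of Ma et al. (2023) bounds only $S^{\delta^*}$ and the volume of $\mathcal X$. However, their proof relies on every part of Assumption 2.

- Part (a) is applied to all partitions when bounding terms I and II in the proof of their Theorem 6.
- Their Lemma 10 absorbs $K_n^2\lambda_n^{q/(q+1)}$ into a multiple of $K_nZ_n\lambda_n^{q/(q+1)}$. This uses $K_n=\mathcal O(Z_n)$, which is stronger than (b).
- The covering number and domain enlargement results that they take from Steinwart and Scovel (2007) concern compact domains, which satisfy (c).
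- Their Lemma 9 integrates the excess risk only over $\bigcup_k\mathcal X_k$, which presupposes (d). This condition is automatic when $K_n=2$ or when ties have probability zero.

Appendix D shows that the conclusions for estimator (3) can fail if any one of these four conventions is omitted. Thus no proof can dispense with them.

The proof compares the estimator with a single pair $(\delta^*,f_0)$, where $f_0$ is a smoothed optimal rule. Since $h_{\delta,f}$ is affine in $f$, the penalty absorbs the part of the sampling error that depends on $f$. This yields (6), and Theorem 2 turns (6) into (I) and (II).

The same inequality gives more than the original theorem.

**Corollary 5 (Rate under balanced group propensities).** *Let Assumptions 1 and 2 hold with $Z_n=\mathcal O(K_n)$. Take $\lambda_n=n^{-(q+1)/(2q+1)}$ and $\sigma_n$ as in Theorem 3. If $M_n\log K_n=o(n^{1/(2q+1)})$, then, with no condition on $\Psi_n$,*

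$$\widetilde{\mathcal R}(\widehat\delta_n,\widehat f_n)-\widetilde{\mathcal R}^*=\mathcal O_p\big(K_n^2\,n^{-q/(2q+1)}\big).$$

For comparison, Ma et al. (2023) report the rate $\Gamma_nK_n^2n^{-1/3}$ for large $q$, with $M_nK_n^2=o(\log n)$. The exponent $q/(2q+1)$ is already known in binary problems without a partition (Steinwart and Scovel, 2007; Wang, 2026).

## 4. Discussion

The original analysis treats the constraint $f\in\mathcal C$ as a technical convenience. Here it does most of the work. It makes the empirical loss affine, so the expected estimation error reduces to the variance of a sample mean. It also makes the loss bounded, so McDiarmid's inequality applies directly. The proof covers every $\gamma\in[0,1]$, outcomes of either sign, and non-unique optimal partitions.

As in the original theorem, the result concerns an exact minimizer that satisfies the constraint and uses known propensities. The algorithm implemented by Ma et al. (2023) drops the constraint, uses estimated residuals and searches the partitions heuristically. Guarantees for that algorithm would require further arguments.

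# Appendix

Appendix A states the two estimates behind Theorem 3. Appendix B deduces the theorems, and Appendix C proves the lemmas. Appendix D contains the examples announced in Remark 4 and plays no role in the proofs.

## Appendix A. Useful Lemmas

**Lemma 6 (Estimation error).** *Let Assumption 2(a) hold, and fix a nonrandom $f_0\in\mathcal C$ and $t>0$. With probability at least $1-\Gamma e^{-nt^2}$,*

$$\rho(\widehat\delta_n,\widehat f_n)\le\rho(\delta^*,f_0)+\frac\lambda K\|f_0\|_{\mathcal F}^2+\frac{BZ}{4n\lambda}+3Zt.$$

**Lemma 7 (Approximation error).** *Let Assumptions 1, 2(c) and 2(d) hold. For every $\sigma>0$ there is $f_0\in\mathcal C$ with*

$$\|f_0\|_{\mathcal F}^2\le M_1K^2\sigma^d,\qquad \rho(\delta^*,f_0)\le c\,\sigma^{-qd},$$

*where $c$ depends only on $d,q,U,B$.*

We use two standard facts.

- If a function $T$ of $n$ independent variables changes by at most $a$ when any one variable is changed, then $\Pr(T-\mathbb ET>u)\le\exp\{-2u^2/(na^2)\}$ for $u>0$ (McDiarmid, 1989).
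- The restriction of an RKHS function to a subset belongs to the RKHS of the restricted kernel, and its norm does not increase (Aronszajn, 1950).

## Appendix B. Proofs of Theorems

**Proof of Theorem 2:**

By (1),

$$\rho(\delta,f)=\big\{\mathcal V^*-\mathcal V_1^*(\delta)\big\}+\mathbb E\sum_{k=1}^K\pi_k^f(X)\Big\{\max_jQ_j^\delta(X)-Q_k^\delta(X)\Big\}. \tag{7}$$

Every term is nonnegative, which gives the first inequality. The index $k=D_f(X)$ has the largest probability, so $\pi^f_k(X)\ge1/K$ for this index. Keeping only this term shows that the expectation in (7) is at least $\{\mathcal V_1^*(\delta)-\mathcal V_1(\delta,D_f)\}/K$. The second inequality follows. ∎

**Proof of Theorem 3 and Corollary 5:**

The choice of $\sigma$ gives $\sigma^{-qd}=\lambda\sigma^d=\lambda^{q/(q+1)}$. Apply Lemma 6 with $t=b_n$ and with $f_0$ from Lemma 7. With probability at least $1-\Gamma e^{-nb_n^2}$,

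$$\rho(\widehat\delta_n,\widehat f_n)\le(c+M_1K)\lambda^{q/(q+1)}+\frac{BZ}{4n\lambda}+3Zb_n\le C(K+Z)b_n.$$

We always have $b_n\ge n^{-q/(2q+1)}$: use the first term of $b_n$ if $\lambda\ge n^{-(q+1)/(2q+1)}$, and the second term otherwise. Hence $nb_n^2\ge n^{1/(2q+1)}$, which proves (6).

By Assumption 2(b), there is a constant $C'$ with $C(K+Z)b_n\le C'KZb_n\le C'\epsilon_n$. For large $n$ this is less than $2\Psi_n$. On the event in (6), Theorem 2 then gives

$$\widehat\delta_n\in\Delta^*,\qquad \widetilde{\mathcal R}(\widehat\delta_n,\widehat f_n)-\widetilde{\mathcal R}^*\le C'K\epsilon_n\le C'\Gamma\epsilon_n.$$

The event fails with probability at most $\Gamma\exp(-n^{1/(2q+1)})$. This is $\mathcal O(\Gamma\epsilon_n)$ because $\epsilon_n\ge Zn^{-q/(2q+1)}$, which proves (I). It also tends to zero because $\log\Gamma\le M\log K=o(n^{1/(2q+1)})$, which proves (II).

In Corollary 5, the failure probability tends to zero for the same reason, and $b_n=2n^{-q/(2q+1)}$. Theorem 2 and (6) bound the regret by $CK(K+Z)b_n=\mathcal O(K^2b_n)$. ∎

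## Appendix C. Proofs of Lemmas

**Proof of Lemma 1:**

The coordinates of $\pi^f(x)$ sum to one because $\sum_k\mathbf W_k=0$. The constraint defining $\mathcal C$ says exactly that they lie in $[0,1]$. For $f\in\mathcal C$, the positive parts in the loss can therefore be removed:

$$L_\phi(k,f(x))=(1-\gamma)K\sum_{j\ne k}\pi_j^f(x)+\gamma K\{1-\pi_k^f(x)\}=K\{1-\pi_k^f(x)\}.$$

Thus the objective in (3) is $-K$ times the objective in (4). ∎

**Proof of Lemma 6:**

Write $h_0=h_{\delta^*,f_0}$. For each partition $\delta$, let

$$T_\delta=\sup_{f\in\mathcal C}\Big\{(\mathbb E_n-\mathbb E)(h_{\delta,f}-h_0)-\frac\lambda K\|f\|_{\mathcal F}^2\Big\}.$$

This is measurable, since $\mathcal F$ is separable and the expression is continuous in $f$. The objective (4) is at least as large at $(\widehat\delta_n,\widehat f_n)$ as at $(\delta^*,f_0)$. Rearranging gives

$$\rho(\widehat\delta_n,\widehat f_n)\le\rho(\delta^*,f_0)+\frac\lambda K\|f_0\|_{\mathcal F}^2+\max_\delta T_\delta. \tag{8}$$

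Fix $\delta$, and define the $\mathcal F$-valued variables $Y=S^\delta\mathbf W_{\delta(A)}\kappa(X,\cdot)$ and $\xi=(\mathbb E_n-\mathbb E)Y$. By (2), $Kh_{\delta,f}=S^\delta+\langle Y,f\rangle_{\mathcal F}$ and $\|Y\|_{\mathcal F}=|S^\delta|$. Completing the square gives $\langle\xi,f\rangle_{\mathcal F}-\lambda\|f\|_{\mathcal F}^2\le\|\xi\|_{\mathcal F}^2/(4\lambda)$, so

$$T_\delta\le(\mathbb E_n-\mathbb E)\Big(\frac{S^\delta}K-h_0\Big)+\frac{\|\xi\|_{\mathcal F}^2}{4K\lambda}.$$

The first term has mean zero. By independence and (1),

$$\mathbb E\|\xi\|_{\mathcal F}^2\le\frac{\mathbb E(S^\delta)^2}{n}\le\frac{Z\,\mathbb E|S^\delta|}{n}\le\frac{KBZ}n.$$

Hence $\mathbb ET_\delta\le BZ/(4n\lambda)$.

For every $f\in\mathcal C$ we have $|h_{\delta,f}-h_0|\le2Z$. Changing one observation therefore changes $T_\delta$ by at most $4Z/n$. McDiarmid's inequality gives

$$\Pr\Big(T_\delta>\frac{BZ}{4n\lambda}+3Zt\Big)\le e^{-9nt^2/8}\le e^{-nt^2}.$$

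A union bound over $\delta$, together with (8), proves the lemma. ∎

**Proof of Lemma 7:**

Extend the optimal rule beyond $\mathcal X$ by assigning nearby points to the closest region:

$$\Omega_k=\Big\{y\in\mathbb R^d:\ \operatorname{dist}(y,\mathcal X_k)<\min\big\{1,\ \min_{j\ne k}\operatorname{dist}(y,\mathcal X_j)\big\}\Big\}.$$

These sets are open and disjoint, and their total volume is at most $M_1$. Let $g=(K-1)\mathbf W_k$ on $\Omega_k$, and $g=0$ outside their union. Then $\pi^g$ is the point mass at $k$ on $\Omega_k$, and it is uniform outside the union.

Let $G\sim N(0,(2\sigma^2)^{-1}I_d)$. Its density is $c_\sigma e^{-\sigma^2\|u\|^2}$ with $c_\sigma\le\sigma^d$. Define

$$f_0(x)=\mathbb E\,g(x+G)=c_\sigma\int g(y)\kappa(y,x)\,dy.$$

Because $\|g(y)\kappa(y,\cdot)\|=\|g(y)\|$ is integrable, this is a Bochner integral in the product RKHS on $\mathbb R^d$. Take its inner product with $f_0$, apply the reproducing property, and restrict to $\mathcal X$. Since $\|g(y)\|$ and $\|f_0(y)\|$ are at most $K-1$,

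$$\|f_0\|_{\mathcal F}^2\le c_\sigma\int\langle g(y),f_0(y)\rangle\,dy\le M_1K^2\sigma^d.$$

Also, $\pi^{f_0}(x)=\mathbb E\,\pi^g(x+G)$ is a probability vector, so $f_0\in\mathcal C$.

Now let $x\in\mathcal X_k$. By the triangle inequality, $x+u\in\Omega_k$ whenever $\|u\|<\min\{1,\tau(x)/2\}$. Markov's inequality and $\mathbb Ee^{\sigma^2\|G\|^2/2}=2^{d/2}$ give

$$1-\pi_k^{f_0}(x)\le\Pr\big(\|G\|\ge\min\{1,\tau(x)/2\}\big)\le2^{d/2}\big(e^{-\sigma^2\tau(x)^2/8}+e^{-\sigma^2/2}\big).$$

Apply (7) to $(\delta^*,f_0)$. The first term vanishes. The sum inside the expectation is at most $\eta\,(1-\pi_k^{f_0})$ on $\mathcal X_k$, and by Assumption 2(d) it vanishes almost surely outside $\bigcup_k\mathcal X_k$. Using $\eta\le2B$ and Assumption 1 with $t=8/\sigma^2$, we obtain

$$\rho(\delta^*,f_0)\le2^{d/2}\big(8^{qd/2}U\sigma^{-qd}+2Be^{-\sigma^2/2}\big)\le c\,\sigma^{-qd}.$$

The last step holds because $\sigma^{qd}e^{-\sigma^2/2}$ is bounded on $(0,\infty)$. ∎

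## Appendix D. Examples Concerning Assumption 2

Each example satisfies the hypotheses printed in Theorem 6 of Ma et al. (2023) and all but one part of Assumption 2. Throughout, $d=q=1$, $\lambda_n=n^{-1/4}$, and $M,K$ are fixed. Both versions of (5) then satisfy

$$\epsilon_n=\mathcal O\big(Z_n^{1/2}n^{-3/8}+Z_nn^{-1/8}\big).$$

Assumption 1 holds in each case, because $\tau\ge1$ wherever $\eta>0$, and $e^{-1/t}\le t^{1/2}$.

### D.1. Weights Bounded Only for Optimal Partitions

Let $M=3$, $K=2$, and let $X$ be uniform on $\{1,2\}$. For $n\ge2$, take $p(3|x)=1/n$ and $p(1|x)=p(2|x)$. Set $R=\mathbb I[A=X]$ if $A\le2$, and $R=1/2$ if $A=3$.

A partition isolating treatment 3 has value $1/2$. All other partitions share a value tending to one, and their weights are at most $Z_n=4$. Thus $\Psi_n\to1/4$ and $\epsilon_n\to0$.

Let $N$ count the observations with $A=3$. The objective (4) is at most 4 for an optimal partition. It is at least $N/4$ for a partition isolating treatment 3, with $f=0$. Since $N$ converges in distribution to a Poisson variable with mean one, $\Pr(N>16)$ has a positive limit. Hence (I) fails.

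### D.2. Weight Bounds Tending to Zero

Let $M=3$, $K=2$, and let $\mathcal X$ be a single point. Take propensities $(3/5,1/5,1/5)$ and deterministic outcomes $(4s,3s,0)$, where $s=n^{-1/2}$. Isolating treatment 1, 2 or 3 gives the group means

$$(4s,\ 3s/2),\qquad(3s,\ 3s),\qquad(0,\ 15s/4),$$

respectively. Only the first grouping is optimal. We have $\Psi_n=s/8$, $Z_n=15s$ and $\epsilon_n=\mathcal O(n^{-5/8})=o(\Psi_n)$.

For each $\delta$, the maximum of (4) over $f$ is at least $\mathbb E_nS^\delta/2$, its value at $f=0$. By completing the square, it exceeds this by at most $Z_n^2/(8\lambda_n)=o(s)$. The law of large numbers shows that $\mathbb E_nS^\delta/s$ tends in probability to $11/2$ for the first grouping and to 6 for the second. Therefore $\Pr(\widehat\delta_n\in\Delta^*)\to0$, and (I) fails.

### D.3. Unbounded Domains and Partial Ties

We adapt the usual argument for slow rates (Devroye et al., 1996, Chapter 7). Take $M=K$ and uniform propensities, so that $Z_n=K$ and all partitions are optimal. On $\mathcal X=\{x_1,x_2,\dots\}$, use the decreasing probabilities

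$$\Pr(X=x_j)=\frac1{\log_2(j+1)}-\frac1{\log_2(j+2)}.$$

Let $R=\mathbb I[A\ne\ell(X)]$ for a labeling $\ell:\mathcal X\to[K]$. There are two cases.

- If $K=2$ and $x_j=j$, the domain has volume zero and only Assumption 2(c) fails.
- If $K=3$ and $x_j=1/j$, then $\eta\equiv0$ and only Assumption 2(d) fails.

Draw the labels independently and uniformly. Given the sample, the unobserved points have total mass $m\ge1/\log_2(n+2)$. The regret incurred on them lies in $[0,m]$ and has conditional mean $m/K$. It is therefore at least $m/(2K)$ with conditional probability at least $1/(2K)$.

Consequently, for each $n$ some deterministic labeling gives regret at least $1/\{2K\log_2(n+2)\}$ with probability at least $1/(2K)$. Since $\epsilon_n=\mathcal O(n^{-1/8})$, (II) fails in both cases.
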